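# Sharp Density Estimation from Distribution Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G$ be a distribution function on the real line with $K\ge2$ bounded derivatives and density $g$. Magdon-Ismail and Atiya estimated $g$ by differentiating a distribution function that fits $N$ samples to within a tolerance $\delta$. Their bound on the squared error is at best $O((N^{-1}\log\log N)^{1-1/K})$. We show that for every $\delta\ge6/N$ the best possible error has order $N^{-(2K-2)/(2K-1)}+(N\delta)^{-2}$, and that one explicit estimator attains it for all weight distributions $F$. The fit costs nothing asymptotically, even in the minimax constant, if and only if $\delta N^{K/(2K-1)}\to\infty$. For $N^{-1}\ll\delta\ll N^{-K/(2K-1)}$ our estimator has error asymptotic to $\frac{\pi^2}{24}(N\delta)^{-2}\int g^2dF$, which cannot be improved even with knowledge of $G$. Sharp constants are also obtained for $L_p$ and uniform convergence.

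## 1 Introduction

Let $x_1<\dots<x_N$ be an ordered i.i.d. sample from a distribution function $G$ with density $g$. The sample distribution function $G_N$ estimates $G$ well, but it has no density. Magdon-Ismail and Atiya [14] replace it by a continuously differentiable distribution function $H$ satisfying

$$|H(x_i)-y_i|\le\delta,\qquad y_i=\frac{i}{N+1},\qquad 1\le i\le N,\tag{1}$$

and estimate $g$ by $H'$. They write the tolerance as $\delta=\nu(N)\sqrt{\log\log N/2N}$. Their main result [14, Theorem 3.11] assumes that $G$ has $K\ge2$ bounded derivatives and that $\nu(N)>1$. For an $H$ that nearly minimizes $\sup|H^{(K)}|$, it gives the asymptotic bound

$$E\int(H'-g)^2\,dF=O\big(\delta^{2-2/K}\big)\tag{2}$$

for every weight distribution $F$.

We keep their hypothesis on $G$, their class of functions $H$ and their error criterion. We drop the restriction $\nu(N)>1$, select $H$ differently, and replace (2) by matching upper and lower bounds.

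Section 2 compares the results with earlier work. Section 3 contains the statements and proofs, and Section 4 comments on implementation.

## 2 Discussion of Results

Without the constraint (1), the minimax risk $R_N$ has the classical order $N^{-(2K-2)/(2K-1)}$ [2, 17], which is smaller than (2). The question is how much of this accuracy is compatible with (1).

Hjort and Walker [8] observed that the usual kernel estimator with optimal bandwidth falls outside the confidence bands around $G_N$. Mildenberger [16] studies bandwidths selected by a constraint of this type. Bickel and Ritov [1] studied estimators that are rate optimal for $g$ and also efficient for functionals such as $G$.

The strongest results that we know are those of Giné and Nickl [5, 6]. Their adaptive estimators have the optimal uniform rate for $g$, and their integrals are within $o_P(N^{-1/2})$ of $G_N$. For a higher order kernel of bandwidth $b$, their bound on this distance has order $\sqrt{b\log(1/b)/N}+b^K$. Put

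$$\delta_N=N^{-K/(2K-1)}.$$

At the bandwidth that gives risk of order $R_N$, that bound is of order $\delta_N\sqrt{\log N}$. For $\delta\le\delta_N$, undersmoothing until the bound falls below $\delta$ gives risk of order $(N\delta)^{-2}\log N$. The integrated estimates need not be monotone.

We remove these logarithms, use genuine distribution functions, and prove the converse. The least worst-case risk under (1) is as follows.

| Tolerance | Minimax risk under (1) |
|---|---|
| $\delta\gg\delta_N$ | $(1+o(1))R_N$ |
| $\delta\asymp\delta_N$ | of order $R_N$, but at least $(1+c)R_N$ for some $c>0$ |
| $1/N\ll\delta\ll\delta_N$ | $(1+o(1))\dfrac{\pi^2}{24(N\delta)^2}\sup_G\int g^2dF$ |
| $\delta=O(1/N)$ | bounded away from zero |

Every tolerance allowed in (2) belongs to the first row. In the third row the lower bound holds at each individual $G$, even if $H$ may be chosen using $G$. We also find the pointwise limit law of our estimator, the sharp $L_p$ constants, and the least uniform error, which is asymptotic to $\|g\|_\infty\log(1/(N\delta^2))/(4N\delta)$. To our knowledge these results are new. We do not determine the constant in the second row.

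Several ingredients come from earlier work. Taut strings were used for regression by Mammen and van de Geer [15] and for densities by Davies and Kovac [3]; their contact properties are standard. The energy of the string around a Wiener process was studied by Lifshits and Setterqvist [13]. The long-run distribution of its slope was found by Lifshits and Podchishchailov [12], and the law $S$ below should be credited to them. We derive it directly because we need a pointwise limit for empirical data. The clipping recursion in that derivation is akin to Johnson's dynamic program [9]. Correcting a preliminary estimate is an idea found in [1] and, for positivity, in Gajek [4]. Our main new step is Lemma 3.9, a pointwise comparison between the corrected estimate and a string built from the unknown $G$.

## 3 Results

Let $\mathcal G$ be the set of continuously differentiable distribution functions on $\mathbf R$. For an integer $K\ge2$ and $A>0$, let $\mathcal G_{K,A}$ consist of those $G\in\mathcal G$ whose derivatives of orders $1,\dots,K$ are continuous and bounded in absolute value by $A$. Throughout, $G\in\mathcal G_{K,A}$ and $F\in\mathcal G$. Write

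$$\|\phi\|_{F,p}^p=\int|\phi|^pdF,\qquad \|\phi\|_F=\|\phi\|_{F,2},$$

$$h=N^{-1/(2K-1)},\qquad r_N=h^{K-1},\qquad m=N\delta.$$

Thus $\delta_N=h^K$ and $r_N=(Nh)^{-1/2}=1/(N\delta_N)$. Positive constants $c,C$ may change from line to line. They do not depend on $N$, $\delta$, $G$ or $x$.

We use three known theorems.

**Theorem 3.1** *Let $R_N=\inf\sup_{G\in\mathcal G_{K,A}}E\|\tilde g-g\|_F^2$, the infimum being over all estimators $\tilde g$. Then $R_N\ge c(K,A,F)\,r_N^2$ for large $N$.*

Proof: This is the classical lower bound [2, 17]. The perturbing bumps are added to a wide normal density, on an interval where $F'$ is bounded away from zero. ■

**Theorem 3.2** *For each $K_0$ there is an estimator $\hat g$, continuous and compactly supported, such that for all $2\le K\le K_0$ and all $A$,*

$$\sup_{G\in\mathcal G_{K,A}}E\|\hat g-g\|_\infty=O\big((\log N/N)^{(K-1)/(2K-1)}\big).$$

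Proof: See [6, Theorem 3], with sufficiently regular Daubechies wavelets. The highest derivative is assumed uniformly continuous there. Mollifying $g$ and passing to the limit at fixed $N$ removes this assumption. ■

**Theorem 3.3** *The Skorokhod reflection map on $[-1,1]$ acts on a step path by adding each increment and clipping to $[-1,1]$. It is monotone in the starting point, and continuous in the uniform norm on bounded time intervals. For standard Brownian motion with drift $-z$, the law of the reflected process converges to the law with density proportional to $e^{-2zr}$ on $[-1,1]$.*

Proof: See [11] and [7, Chapter 5]. ■

We also need two standard facts about Poisson processes.

**Lemma 3.4** *(a) Consider an event concerning finite subsets of $[0,1]$ that is preserved by adding points, or is preserved by deleting points. Its probability for $N$ independent uniform points is at most twice its probability for a Poisson process of intensity $N$.*

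*(b) Let $\Pi$ be a unit rate Poisson process, let $t>0$, and put $Y_\pm(r)=\pm(\Pi(r)-r)-tr$. Then $P(\sup_rY_\pm(r)\ge a)\le e^{-\theta a}$ with $\theta=\log(1+t)$. As $t\to0$, one may take $\theta=(2-o(1))t$.*

Proof: For (a), realize the Poisson process as the first $M$ terms of a uniform sequence, where $M$ is an independent Poisson variable with mean $N$. Its median is $N$. For (b), $e^{\theta Y_\pm}$ is a supermartingale whenever $\theta>0$ and $e^\theta-1-\theta\le\theta t$. ■

**Definition 3.5** *The gates are the intervals $B_i=[y_i-\delta,y_i+\delta]$, $1\le i\le N$. The class $\mathcal H_\delta$ consists of all $H\in\mathcal G$ with $H(x_i)\in B_i$ for every $i$.*

This is the class $\mathcal H_D^\nu$ of [14]. A distribution function passing through the gates lies in $[y_i-\delta,y_{i+1}+\delta]$ between $x_i$ and $x_{i+1}$. The same holds on the two outer half-lines, with $y_0=0$ and $y_{N+1}=1$. Hence, when $m\ge1$, any two such functions satisfy

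$$\|H_1-G_N\|_\infty\le2\delta,\qquad\|H_1-H_2\|_\infty\le3\delta.\tag{3}$$

Our constructions first produce a bounded density $f$ that is continuous apart from finitely many jumps. These are removed as follows. Fix $\eta>0$. At each jump, on the side with the larger limit, lower $f$ along a very steep ramp to the smaller limit. Restore the lost mass by a low continuous bump on the same side, within distance $\eta$ and before the next data point or jump.

This gives a continuous density $f_\eta$ whose distribution function is unchanged at the data points. With a steep enough ramp, every altered value is within $\eta$ of the interval between the two limits. Therefore

$$\|f_\eta-g\|_\infty\le\|f-g\|_\infty+(1+A)\eta,\qquad \lim_{\eta\to0}\|f_\eta-f\|_{F,p}=0.\tag{4}$$

### 3.1 Convergence of the Best Approximate Interpolator

We first determine how close $H'$ can be to $g$ when $G$ is known. The points $u_i=G(x_i)$ are uniform order statistics. Put $u_0=0$, $u_{N+1}=1$, $B_0=\{0\}$ and $B_{N+1}=\{1\}$. The *taut string* $T$ is the function, linear between consecutive $u_i$, that minimizes $\int_0^1T'^2$ subject to $T(u_i)\in B_i$. Let $V=T'-1$. Its law does not depend on $G$.

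Varying a single value $T(u_i)$ gives the *contact rule*: the slope increases at $u_i$ only if $T(u_i)$ is the top of $B_i$, and decreases only if it is the bottom.

On a maximal interval $(u_i,u_j)$ where $T'\le0$, the rule would give $T(u_j)-T(u_i)\ge y_j-y_i>0$. So $T'>0$ everywhere. Define

$$H^*=T\circ G,\qquad v=V\circ G,\qquad f^*=(1+v)g.$$

Then $H^*$ is a distribution function through the gates, with density $f^*$. Almost surely, $v$ is a step function that jumps only at data points.

**Lemma 3.6** *If $m\ge1$, then for all $u\in[0,1]$ and $t>0$,*

$$P(|V(u)|>t)\le8(1+t)^{-(m-1)/2}.\tag{5}$$

*Consequently $E|V(u)|^p\le C_pm^{-p}$ for $p\ge1$ and $m\ge2p+2$.*

Proof: Suppose $\pm V(u)>t$. Let $I=(u_i,u_j)$ be the maximal interval around $u$ on which this holds, and let $k$ be the number of its endpoints lying in $(0,1)$. Since $\int V=0$, we have $k\ge1$. By the contact rule, $T(u_j)-T(u_i)=y_j-y_i\mp k\delta$. The interval contains $n(I)=j-i-1$ sample points, so multiplication by $N+1$ gives

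$$\pm\big(n(I)-N|I|\big)-tN|I|>km-1.\tag{6}$$

One of the two parts into which $u$ divides $I$ contributes at least $(m-1)/2$ to the left side. Apply Lemma 3.4 to both signs and both sides of $u$ to obtain (5). Integrating (5) against $pt^{p-1}dt$ gives the moment bound. ■

Let $S$ be the symmetric random variable with

$$P(S>z)=-\Psi'(z),\qquad\Psi(z)=\frac{z}{e^{4z}-1}.$$

Integration by parts gives its absolute moments $\kappa_p=E|S|^p$:

$$\kappa_1=\frac12,\qquad\kappa_p=\frac{2(p-1)\Gamma(p+1)\zeta(p)}{4^p}\quad(p>1),\qquad\kappa_2=\frac{\pi^2}{24}.\tag{7}$$

**Lemma 3.7** *Suppose $N\delta\to\infty$ and $N\delta^2\to0$. Let $u$, which may depend on $N$, stay in a compact subset of $(0,1)$. Then $mV(u)$ converges in law to $S$, and $m^pE|V(u)|^p\to\kappa_p$ for every $p\ge1$.*

Proof: Fix $z$ and put $\sigma=1+z/m$. Since $\int T'=1$, the tilted string $T(w)-\sigma w$ minimizes the integral of its squared slope subject to passing through the tilted gates $B_i-\sigma u_i$.

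Starting from $a_0=0$, let $a_i$ be the point of the $i$th tilted gate nearest to $a_{i-1}$. Starting from $a'_{N+1}=1-\sigma$, let $a'_i$ be the point of that gate nearest to $a'_{i+1}$.

Let $\mathcal E_i(s)$ be the least energy of a path through the tilted gates up to $u_i$ that ends at height $s$. For $s$ in the $i$th tilted gate,

$$\mathcal E_i(s)=\min_{s'}\Big\{\mathcal E_{i-1}(s')+\frac{(s-s')^2}{u_i-u_{i-1}}\Big\}.$$

By induction, the right side is convex on $\mathbf R$ with unique minimizer $a_{i-1}$. Hence $\mathcal E_i$ is convex with unique minimizer $a_i$. Likewise, the least energy to the right of $u_i$ is convex with unique minimizer $a'_i$.

Let $u\in(u_i,u_{i+1})$, and let $s,s'$ be the heights of the tilted string at these two points. If $s<s'$, then $s\ge a_i$, since otherwise raising $s$ slightly would lower the total energy. Similarly $s'\le a'_{i+1}$. The case $s>s'$ is symmetric, and so

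$$mV(u)>z\ \Rightarrow\ a'_{i+1}>a_i,\qquad mV(u)<z\ \Rightarrow\ a'_{i+1}<a_i.\tag{8}$$

Let $U_N$ be the sample distribution function of $u_1,\dots,u_N$, and put $b=N\delta^2$. As $b\to0$ and $Nb\to\infty$, the process

$$\tau\mapsto\delta^{-1}\big(U_N(u+b\tau)-U_N(u)-b\tau\big)$$

converges in law, locally uniformly, to a two-sided standard Brownian motion $W$. This follows from the central limit theorem for the number of points in a window and Donsker's theorem conditional on that number.

Rescale time around $u$ by $b$ and height by $\delta$. The gaps between sample points tend to zero on bounded windows. Up to an additive constant, the step path of the centers of the tilted gates therefore converges to $W(\tau)-z\tau$.

In these units, the center minus $a_j$ is the reflection of that path in $[-1,1]$. From time $-M$ onward it lies between the reflections started at $-1$ and at $1$. In the limit these two have merged by time $0$, with probability tending to one as $M\to\infty$, because they coincide once the upper one reaches $-1$. By Theorem 3.3, the center minus $a_i$ converges in law to a variable $\rho$ with density proportional to $e^{-2zr}$ on $[-1,1]$.

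The same argument, run backward from time $M$, applies jointly to $a'_{i+1}$ minus its center. The limit $\rho'$ has the same law. It is independent of $\rho$ because it uses the increments of $W$ on the other half-line. Thus $(a'_{i+1}-a_i)/\delta$ converges in law to $\rho+\rho'$. With $\alpha=4z$,

$$P(\rho+\rho'>0)=1-\frac{\int_0^1\alpha^2te^{-\alpha t}dt}{(1-e^{-\alpha})^2}=\frac{\alpha e^\alpha-e^\alpha+1}{(e^\alpha-1)^2}=-\Psi'(z),$$

the value at $z=0$ being $1/2$.

By (8), $\limsup P(mV(u)>z)\le P(S>z)$ and $\limsup P(mV(u)<z)\le P(S<z)$ for every $z$. This proves convergence in law. Lemma 3.6 with exponent $p+1$ gives convergence of the moments. ■

**Theorem 3.8 (Least $L_p$ error in the class)** *Suppose $N\delta\to\infty$ and $N\delta^2\to0$. For every $G\in\mathcal G_{K,A}$, $F\in\mathcal G$ and $p\ge1$,*

$$(N\delta)^p\,E\inf_{H\in\mathcal H_\delta}\|H'-g\|_{F,p}^p\longrightarrow\kappa_p\int g^p\,dF.\tag{9}$$

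Proof: Applying (4) to $f^*$ gives

$$\inf_{H\in\mathcal H_\delta}\|H'-g\|_{F,p}^p\le\int g^p|v|^pdF.\tag{10}$$

Where $g>0$ we have $0<G<1$. The upper bound therefore follows from Lemmas 3.6 and 3.7 and dominated convergence.

For the lower bound, let $\phi(t)=|t|^{p-1}\operatorname{sign}t$. Choose a $C^1$ function $\omega$, compactly supported in $\{g>0\}$, with $0\le\omega\le g^{p-1}F'$. Where $g>0$, convexity gives

$$|H'-g|^p\ge g^p|v|^p+p\,g^{p-1}\phi(v)(H'-f^*).$$

Multiply by $\omega/g^{p-1}$ and integrate to get

$$\|H'-g\|_{F,p}^p\ge\int\omega g|v|^p\,dx+p\int\omega\,\phi(v)\,(H-H^*)'\,dx.$$

Integrate the last term by parts. At an upward jump of $\phi(v)$, the function $H^*$ is at the top of its gate, so $H-H^*\le0$. At a downward jump, $H-H^*\ge0$. The jumps therefore contribute nonnegative amounts. By (3), every $H\in\mathcal H_\delta$ satisfies

$$\|H'-g\|_{F,p}^p\ge\int\omega g|v|^p\,dx-3p\delta\int|\omega'|\,|\phi(v)|\,dx.$$

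The last term has expectation $O(\delta m^{1-p})=O(N\delta^2m^{-p})=o(m^{-p})$. The lower limit in (9) is thus at least $\kappa_p\int\omega g\,dx$. Taking the supremum over $\omega$ completes the proof. ■

**Note 1:** The infimum in (9) is inside the expectation. No rule for selecting $H$ can do better at even one $G$.

**Note 2:** Suppose $\int g^2dF>0$. For large $N$, the expected infimum with $p=2$ is at least a positive multiple of $(N\delta)^{-2}$, uniformly over $1/N\le\delta\le\delta_N$. Otherwise, multiply an offending sequence of tolerances by a factor tending to infinity slowly enough. This enlarges the classes and contradicts (9). In particular, the error stays bounded away from zero when $N\delta$ is bounded, which includes exact interpolation.

### 3.2 Convergence to the True Density

We now imitate $H^*$ without knowing $G$. A *pilot* is any continuous, compactly supported estimate $\hat g$, possibly negative in places. Let $[x_0,x_{N+1}]$ be the smallest interval containing its support and $[x_1-N,x_N+N]$. We call the intervals $[x_i,x_{i+1})$ *cells*. Let $f$ solve

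$$\text{minimize }\int(f-\hat g)^2dx\quad\text{subject to }H_f(x_i)\in B_i,\quad1\le i\le N,\tag{11}$$

over probability densities on $[x_0,x_{N+1}]$, where $H_f$ is the distribution function of $f$. The *corrected estimator* $\hat H$ has density $f_\eta$, with $\eta=\exp(-N-\sup f)$. It belongs to $\mathcal H_\delta$.

Problem (11) is a projection on a nonempty closed convex subset of $L_2$, so it has a unique solution. The feasible vector $(y_1,\dots,y_{N+1})$ is interior to the range of $f\mapsto(H_f(x_i))_{i=1}^{N+1}$ on nonnegative functions. Hence Lagrange multipliers $\mu_i$ exist, and the solution minimizes

$$\tfrac12\int(f-\hat g)^2+\sum_{i=1}^{N+1}\mu_iH_f(x_i)$$

over all $f\ge0$. Minimizing pointwise gives, on $[x_0,x_{N+1})$,

$$f=(\hat g+\lambda)_+,\qquad\lambda(x)=-\sum_{i:\,x_i>x}\mu_i.\tag{12}$$

By complementary slackness, $\lambda$ also obeys the contact rule. It jumps up at a data point only if $H_f$ is at the top of the gate, and down only if $H_f$ is at the bottom.

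**Lemma 3.9** *Let $m\ge1$. The following hold almost surely, for any pilot.*

*(a) For $x\in\mathbf R$ and $0<\ell\le1$, put $e(x)=\sup_{|y-x|\le\ell}|\hat g(y)-g(y)|$. Then*

$$|f(x)-f^*(x)|\le2e(x)+C_K\Big(\frac\delta\ell+A\ell^{K-1}+A\ell|v(x)|\Big).\tag{13}$$

*(b)* $\ \|f-g\|_\infty\le2\|\hat g-g\|_\infty+\|g\|_\infty\|V\|_\infty+6\delta/N.$

Proof: We begin with two facts about an interval $J$. By (3),

$$\Big|\int_J(f-f^*)\Big|\le6\delta.\tag{14}$$

If $|J|=\ell$, then $g$ is within $A\ell^{K-1}$ of a polynomial of degree at most $K-2$ on $J$. Equivalence of norms on such polynomials gives

$$\frac1\ell\int_Jg\ge c_K\sup_Jg-2A\ell^{K-1}.\tag{15}$$

If $x\notin[x_0,x_{N+1})$, then $f(x)=\hat g(x)=0$, so the bound in (b) holds at $x$. The bound (13) follows from (14) and (15), with $J$ extending outward from $x$.

Now fix $x\in[x_0,x_{N+1})$. Write $\lambda_0=\lambda(x)$ and $v_0=v(x)$, and define

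$$D(y)=\hat g(y)+\lambda_0-(1+v_0)g(y).$$

Then $f(x)-f^*(x)=\max\{D(x),-f^*(x)\}$.

Let $I$ be the maximal run of cells around $x$ on which $\lambda\ge\lambda_0$ and $v\le v_0$. If its left end is a data point, then either $\lambda$ jumps up there or $v$ jumps down. In both cases the contact rules give $H_f\ge H^*$ there. In the same way, $H_f\le H^*$ at its right end if that is a data point. If either end is not a data point, then $|I|\ge N$. Therefore

$$f-f^*\ge D\ \text{ on }I,\qquad\text{and}\qquad\int_I(f-f^*)\le0\ \text{ unless }|I|\ge N.\tag{16}$$

Let $I'$ be the maximal run around $x$ on which $\lambda\le\lambda_0$ and $v\ge v_0$. The inequalities at its ends are reversed. They now hold at $x_0$ and $x_{N+1}$ too, because $H_f$ equals $0$ and $1$ there. Therefore

$$f^*-f\ge\min\{-D,(1+v_0)g\}\ \text{ on }I',\qquad\text{and}\qquad\int_{I'}(f^*-f)\le0.\tag{17}$$

(a) For $|y-x|\le\ell$ we have $|D(y)-D(x)|\le\Delta$, where $\Delta=2e(x)+A\ell|v_0|$.

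If $|I|<\ell$, then (16) gives a point $y\in I$ with $D(y)\le0$. Otherwise, apply (14) to a subinterval of $I$ of length $\ell$ whose closure contains $x$. In either case some $y$ with $|y-x|\le\ell$ has $D(y)\le6\delta/\ell$. Hence $f(x)-f^*(x)\le\Delta+6\delta/\ell$.

For the other direction, suppose that $q=f^*(x)-f(x)-\Delta$ is positive. Then $q\le(1+v_0)g(x)$, and $-D(y)\ge q$ for $|y-x|\le\ell$. If $|I'|<\ell$, the integrand in (17) would be nonnegative on $I'$ and positive near $x$, which is impossible.

So $I'$ contains an interval $J$ of length $\ell$ whose closure contains $x$. Let $\bar g=\sup_Jg$. On $J$,

$$f^*-f\ge\min\{q,(1+v_0)g\}\ge qg/\bar g.$$

Using (14), (15) and $q/\bar g\le1+v_0$, we obtain

$$c_Kq\le6\delta/\ell+2A\ell^{K-1}(1+v_0).$$

Since $\ell^{K-1}\le\ell$, this proves (13).

(b) Put $M=\|\hat g-g\|_\infty+\|g\|_\infty\|V\|_\infty$, so that $|D-\lambda_0|\le M$ everywhere. By (14) and (16), $D\le6\delta/N$ somewhere on $I$. Hence $\lambda_0\le M+6\delta/N$, which by (12) gives the required bound on $f(x)-g(x)$.

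To bound $g(x)-f(x)$ we may assume $g(x)>0$. If $\lambda_0<-M$, then $D<0$ everywhere, contradicting (17). So $\lambda_0\ge-M$, and (12) gives the bound. ■

For the main theorem, fix a $C^1$ kernel $Q$ supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,K-2$. We use the pilot

$$\hat g(x)=\frac1{Nh}\sum_{i=1}^NQ\Big(\frac{x-x_i}h\Big).\tag{18}$$

**Theorem 3.10 ($L_p$ convergence to the true density)** *Let $\hat H\in\mathcal H_\delta$ be the correction of (18), computed with tolerance $\min(\delta,\delta_N)$. Let $p\ge1$.*

*(a) If $N\ge N_0(K,p)$ and $N\delta\ge2p+2$, then for every $G\in\mathcal G_{K,A}$ and every $F\in\mathcal G$,*

$$E\|\hat H'-g\|_{F,p}^p\le C\Big(N^{-\frac{K-1}{2K-1}}+\frac1{N\delta}\Big)^p,\tag{19}$$

*where $C$ depends only on $K,A,p,Q$.*

*(b) If $N\delta\to\infty$ and $\delta/\delta_N\to0$, then, uniformly in these $G$ and $F$,*

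$$(N\delta)^pE\|\hat H'-g\|_{F,p}^p=\kappa_p\int g^pdF+o(1).\tag{20}$$

*Moreover, $N\delta(\hat H'(x)-g(x))$ converges in law to $g(x)S$ for each $G$ and $x$.*

Proof: Since $1/(N\delta_N)=r_N$, we may assume $\delta\le\delta_N$. Apply Lemma 3.9(a) with $\ell=h$, noting that $\delta/h\le r_N$.

By Taylor's theorem, $\|E\hat g-g\|_\infty\le Cr_N$. Put $Z=\hat g-E\hat g$. As $Nh\ge1$, Rosenthal's inequality gives $E|Z(y)|^p+E|hZ'(y)|^p\le Cr_N^p$ for all $y$. Also

$$\sup_{|y-x|\le h}|Z(y)|\le|Z(x)|+\int_{x-h}^{x+h}|Z'|.$$

Hence $Ee(x)^p\le Cr_N^p$.

Removing the jumps has a negligible effect. Let $d$ be the distance from $x$ to $\{x_0,\dots,x_{N+1}\}$. Here $x_0=x_1-N$ and $x_{N+1}=x_N+N$, so $P(d<t)\le6NAt$ and $Ed^{-1/2}\le C\sqrt N$. By the choice of $\eta$,

$$|\hat H'(x)-f(x)|^p\le(1+\sup f)^p(\eta/d)^{1/2}\le Ce^{-N/2}d^{-1/2}.$$

Combining these bounds with (13) and Lemma 3.6 gives, uniformly in $G$ and $x$,

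$$\Big(E\big|\hat H'(x)-g(x)-g(x)v(x)\big|^p\Big)^{1/p}\le C\Big(r_N+\frac hm\Big).\tag{21}$$

Lemma 3.6 also gives $E|g(x)v(x)|^p\le Cm^{-p}$. Integration with respect to $F$ proves (a).

Under the assumptions of (b), $mr_N=\delta/\delta_N\to0$, so the right side of (21) is $o(1/m)$. The limit law follows from Lemma 3.7.

For (20), it remains to check that $g(x)^p\big(m^pE|v(x)|^p-\kappa_p\big)\to0$ uniformly in $G$ and $x$. Where $\epsilon\le G(x)\le1-\epsilon$, this is Lemma 3.7. Elsewhere the second factor is bounded, while $|g'|\le A$ gives

$$g(x)^2\le2A\min\{G(x),1-G(x)\}\le2A\epsilon.$$

Letting $\epsilon\to0$ finishes the proof. ■

**Note 3:** For $p=2$ and $\nu(N)>1$, (19) replaces (2) by $O(N^{-(2K-2)/(2K-1)})$. This rate persists down to $\delta=\delta_N$, with no logarithmic loss. The estimator does not use $A$, $F$ or $p$, and no condition is placed on the support, tails or positivity of $g$.

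**Note 4:** The limits (9) and (20) agree. When $\int g^pdF>0$, our estimator is thus asymptotically as good in the range of (b) as the best member of $\mathcal H_\delta$ selected with knowledge of $G$, $F$ and $p$.

We can now locate the threshold. Fix $F$, and define $R_N(\delta)$ in the same way as $R_N$, but allowing only estimators $H'$ with $H\in\mathcal H_\delta$.

**Theorem 3.11 (Minimax risk at each tolerance)** *Let $\delta\ge6/N$ and $N\to\infty$.*

*(a) $R_N(\delta)\asymp r_N^2+(N\delta)^{-2}$, uniformly in $\delta$.*

*(b) If $N\delta\to\infty$ and $\delta/\delta_N\to0$, then*

$$(N\delta)^2R_N(\delta)\to\frac{\pi^2}{24}\sup_{G\in\mathcal G_{K,A}}\int g^2dF.$$

*(c) $R_N(\delta)/R_N\to1$ if and only if $\delta/\delta_N\to\infty$.*

Proof: Part (a) follows from (19), Theorem 3.1, and Note 2 applied to a wide normal density. Part (b) follows from (9) and (20). We also have $R_N\asymp r_N^2$.

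For (c), let $\tilde g$ be any estimator of finite risk. Project it on the closure in $L_2(F)$ of the convex set $\{H'\in L_2(F):H\in\mathcal H_\delta\}$, and choose $H'$ within $1/N$ of the projection. Projection is a contraction, so

$$\|H'-g\|_F\le\|\tilde g-g\|_F+\inf_{H_1\in\mathcal H_\delta}\|H_1'-g\|_F+1/N.\tag{22}$$

By (10) and Lemma 3.6,

$$\sqrt{R_N}\le\sqrt{R_N(\delta)}\le\sqrt{R_N}+C/m+1/N.$$

The ratio therefore tends to one if $\delta/\delta_N\to\infty$.

Conversely, suppose $\delta\le M\delta_N$ along a subsequence. Take an estimator $H\in\mathcal H_\delta$ with worst-case risk at most $R_N(\delta)+1/N$. We construct an unconstrained estimator that is better by a multiple of $r_N^2$.

Let $\mathcal D$ be the closure in $L_2(F)$ of the densities of $\mathcal G_{K,A}$, and let $g_1$ be the projection of $H'$ on this convex set. Then

$$\|g_1-g\|_F^2\le\|H'-g\|_F^2-\operatorname{dist}^2(H',\mathcal D).\tag{23}$$

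For a small $\gamma>0$, let $g_2$ be the kernel estimator with bandwidth $\sqrt\gamma\,h$, clipped to $[0,A]$. If $\int g\,dF\le3\gamma$, the usual bias and variance bounds give

$$E\|g_2-g\|_F^2\le C\big(\gamma^{K-1}+(3\gamma+Ah)/\sqrt\gamma\big)r_N^2,$$

with $C$ independent of $\gamma$. Fix $\gamma$ so that this is at most $R_N/2$ for large $N$. Choose a continuous, compactly supported $w$ with $0\le w\le F'$ and $A\int(F'-w)\le\gamma$. Put $\theta=\int w\,dG$. The bound $R_N/2$ then holds whenever $\theta\le2\gamma$.

Suppose next that $\theta\ge\gamma$. The set where both $g$ and $w$ are at least $\gamma/4$ has length at least $\gamma/(2A\|w\|_\infty)$. By uniform continuity, for large $N$ there are at least $c/h$ disjoint intervals $J$ of length $h$ on which $g$ and $F'$ are at least $\gamma/8$.

Fix a nonzero smooth function $\psi$, supported in $(0,1)$, with $|\psi|\le1$ and orthogonal to the polynomials of degree at most $K-2$. Let $\psi_J$ be its copy on $J$ under an affine change of variable. For every density $g_0$ from $\mathcal G_{K,A}$, Taylor's theorem and (3) give

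$$\Big|\int\psi_Jg_0\Big|\le Ah^K,\qquad\Big|\int\psi_J\,d(H-G_N)\Big|\le2M\|\psi'\|_1h^K.$$

The variable $\int\psi_J\,dG_N$ has mean $O(h^K)$ and variance of order $h/N=h^{2K}$. By the Berry–Esseen theorem, whose error here is $O((Nh)^{-1/2})$, it exceeds $(A+2M\|\psi'\|_1+1)h^K$ with probability at least $c$.

On that event, Cauchy–Schwarz gives $\int_J(H'-g_0)^2dx\ge h^{2K-1}$ for all $g_0$ simultaneously. Summing over $J$ yields $E\operatorname{dist}^2(H',\mathcal D)\ge cr_N^2$. By (23), the risk of $g_1$ is at most $R_N(\delta)-cr_N^2$ whenever $\theta\ge\gamma$.

Finally, let $\chi:\mathbf R\to[0,1]$ be Lipschitz, equal to $0$ below $\gamma$ and to $1$ above $2\gamma$. With $\hat\theta=\int w\,dG_N$, consider the estimator

$$\chi(\hat\theta)g_1+(1-\chi(\hat\theta))g_2.$$

Both $g_1$ and $g_2$ take values in $[0,A]$, $F$-almost everywhere. Replacing $\hat\theta$ by $\theta$ therefore changes the square root of the risk by $O(N^{-1/2})=o(r_N)$. Convexity of the loss gives

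$$R_N\le\max\{R_N(\delta)-cr_N^2,\ R_N/2\}+o(r_N^2).$$

Hence $R_N(\delta)\ge(1+c)R_N$ for large $N$ in the subsequence. ■

**Note 5:** Inequality (22) applies to any estimator, including adaptive ones. It moves the estimator into $\mathcal H_\delta$ while adding only $O(1/(N\delta)+1/N)$ to the square root of its risk.

### 3.3 Uniform Convergence to the True Density

In the uniform norm a logarithm is necessary, and its coefficient can be found exactly.

**Theorem 3.12 ($L_\infty$ convergence to the true density)** *Suppose $N\delta/\log N\to\infty$ and $N\delta^2\to0$, and put $L=\log(1/(N\delta^2))$. For every $G\in\mathcal G_{K,A}$,*

$$\inf_{H\in\mathcal H_\delta}\|H'-g\|_\infty=(1+o_P(1))\frac{\|g\|_\infty L}{4N\delta}.\tag{24}$$

*The correction $\hat H$ of any pilot $\hat g$, computed with tolerance $\delta$, satisfies*

$$\|\hat H'-g\|_\infty\le2\|\hat g-g\|_\infty+(1+o_P(1))\frac{\|g\|_\infty L}{4N\delta}.\tag{25}$$

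Proof: We have $L\to\infty$, $m/L\to\infty$ and $N/m^2=e^L$. Fix $0<\epsilon<1$ and put $t=(1+\epsilon)L/(4m)$. We show that $P(\|V\|_\infty>t)\to0$. By (4), applied to $f^*$ and $f$, and Lemma 3.9(b), this gives both upper bounds.

By (5), $|V(0)|$ and $|V(1)|$ are at most $t$ with probability tending to one. On that event, $\|V\|_\infty>t$ implies (6) with $k=2$. By Lemma 3.4(a), it suffices to show that, with probability tending to one, neither process $Y_\pm$ rises by $2m-1$ over a subinterval of $[0,N]$.

Cover $[0,N]$ by at most $L^2e^L+1$ blocks of length $m^2/L^2$. The drift over a block is $o(m)$. By the maximal form of Bernstein's inequality, $Y_\pm$ oscillates by more than $\epsilon m$ in a given block with probability at most $2\exp(-c_\epsilon\min\{L^2,m\})$.

If this happens in no block, a rise of $2m-1$ requires a rise of $(2-\epsilon)m-1$ from the left end of some block. By Lemma 3.4(b), the probability of this for a given block is at most

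$$\exp\big(-(1-\epsilon/2)(1+\epsilon)(1-o(1))L\big).$$

Both probabilities are $o(L^{-2}e^{-L})$, so a union bound applies.

For the lower bound, take a fixed interval on which $g\ge(1-\epsilon)\|g\|_\infty$. Put $\mu=8m^2/L$. For large $N$, the interval contains at least $e^L$ disjoint subintervals of probability $\mu/N$ each.

Since $\sqrt\mu\ll m\ll\mu$, Stirling's formula shows that a Poisson variable of mean $\mu$ exceeds $\mu+(4-\epsilon)m$ with probability

$$\exp\big(-(1+o(1))(1-\epsilon/4)^2L\big).$$

Poisson counts in disjoint intervals are independent. By Lemma 3.4(a), with probability tending to one some subinterval $J$ contains at least $\mu+(4-\epsilon)m$ sample points.

Applying (1) at the first and last of these points gives, for every $H\in\mathcal H_\delta$,

$$\int_J(H'-g)\ge\frac{(2-\epsilon)m-2}{N}.$$

Divide by $|J|\le\mu/(N(1-\epsilon)\|g\|_\infty)$ and let $\epsilon\to0$. This proves (24). ■

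**Note 6:** Take the pilot from Theorem 3.2. The corrected estimator then uses neither $K\le K_0$ nor $A$. Within the range of Theorem 3.12, it has the minimax uniform rate [10] whenever $\delta\ge c(\log N/N)^{K/(2K-1)}$. If $\delta=o((\log N/N)^{K/(2K-1)})$, then (24) shows that no member of $\mathcal H_\delta$ has that rate. In that case the pilot term in (25) is negligible, and

$$\frac{\|\hat H'-g\|_\infty}{\inf_{H\in\mathcal H_\delta}\|H'-g\|_\infty}\longrightarrow1\quad\text{in probability}.$$

## 4 Implementation

By (12), the correction adds one constant to the pilot on each cell and takes the positive part. The density on a cell is therefore determined by its mass. Problem (11) is thus a convex program in the $N$ numbers $H_f(x_i)$. They are ordered, each lies in an interval, and each term of the objective involves only two neighbors. Removing the jumps serves only to meet the definition of $\mathcal G$; the error bounds hold for $f$ as well. We have not run simulations, and the constants $\kappa_p$ and $1/4$ are asymptotic.
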